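# A Universal Logistic Law for the Bellman Error of Long-Horizon Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Several reinforcement learning (RL) algorithms replace the mean squared error by a loss derived from a Gumbel or Logistic model of the Bellman error. Existing derivations of these models assume Gumbel noise, or obtain it from a maximum over many variables. We prove that the Bellman equation generates these laws by itself, even with two actions. We study Q-iteration on a tree of states with independent random rewards, as the discount factor $\gamma$ tends to one and the approximation errors tend to zero. Let $\sigma^2$ measure the fresh error in one iteration. The stationary Bellman error converges to $\mathrm{Logistic}(0,\tau)$ if and only if $\sigma^2/(1-\gamma)\to\infty$. The scale $\tau>0$ does not vanish with the errors, and depends only on the reward law and the number of actions. Below the threshold the rescaled error is Normal. At the threshold it follows a family of laws that connects the two. Above the threshold the Q-values are Gumbel, and their locations satisfy the soft Bellman equation at temperature $\tau$. We also find the limit law for soft Q-iteration, which has a phase transition in the reward scale, and we treat nearly deterministic transitions.

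## 1 Introduction

Value-based RL fits a Q-function to targets computed from its own earlier values. The regression loss expresses a belief about the distribution of the *Bellman error*, and the mean squared error (MSE) corresponds to a Normal distribution. Garg et al. (2023) argued that repeated maximization should instead make errors Gumbel, and based Extreme Q-Learning on this argument. Lv and Zhou (2023) observed that Bellman errors fit the Logistic distribution better than either alternative, and proposed the corresponding loss, LLoss. Related models underlie the algorithms of Hui et al. (2023) and Gao et al. (2026).

In these works the Gumbel law is an input. It is assumed, as in the discrete choice model of Rust (1987), or justified by a maximum over many independent variables. Its scale is an input too. In the analysis of Lv and Zhou, the scale comes from the initialization and shrinks by a factor $\gamma$ in every iteration, so no error remains in the long run. Analyses that keep injecting noise into a fixed finite problem lead to Normal limits (Li et al., 2023). It has thus remained unclear whether a Logistic law can arise from ordinary errors.

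On a tree, a value function is the maximum of a branching random walk. Derrida and Spohn (1988) related such maxima to travelling waves and identified their freezing temperature. The centred maximum converges to a randomly shifted Gumbel law (Lalley and Sellke, 1987; Aïdékon, 2013). Maillard and Zeitouni (2016) proved an analogue for branching Brownian motion with decreasing variance, which is the effect of discounting. These results concern one maximum. The Bellman error is a difference of two maxima whose inputs are almost identical, so it depends on their joint law. This is a problem of *disorder chaos* (Chatterjee, 2014). We know of no earlier determination of the threshold or the limit laws for it.

The question of this paper is: *when small errors of unknown form enter at every iteration, what law does the Bellman error settle into, and what sets its scale?* Our contributions are as follows.

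- We prove that the Bellman error is exactly Logistic in the limit, for any initialization with light tails and a general class of errors. We give its scale and the sharp condition $\sigma^2\gg1-\gamma$.
- We determine the limit law on the other side of this threshold and throughout the critical window. Its likelihood loss connects the MSE to LLoss.
- We derive the Gumbel error model. In a fixed environment, greedy Q-iteration with vanishing errors produces Gumbel Q-values and a Boltzmann policy.
- We treat soft Bellman iteration, which Lv and Zhou left open, and find a critical reward scale. We also allow transitions with a small random component.

Section 2 fixes notation. Section 3 characterizes the Bellman error. Section 4 studies soft iteration and reward scaling, Section 5 stochastic transitions, and Section 6 the likelihood loss. Section 7 concludes. All proofs are in Appendix A.

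## 2 Preliminaries

### 2.1 Concepts and Notations

We write $r(s,a)$ for the reward of action $a$ in state $s$, and $s'$ for the next state. The discount factor is $\gamma\in(0,1)$, and $\kappa=1-\gamma$. Convergence in law is denoted by $\Rightarrow$. The letter $C$ denotes constants that may change from line to line.

### 2.2 Bellman Iteration with Errors

Following Thrun and Schwartz (1993), we model function approximation by an additive error $\xi_t$:

$$
Q_t(s,a)=r(s,a)+\gamma V_{t-1}(s')+\xi_t(s,a),\qquad V_t(s)=\max_aQ_t(s,a).\tag{1}
$$

The Bellman error is

$$
\varepsilon_t(s,a)=r(s,a)+\gamma V_t(s')-Q_t(s,a)=\gamma\big(V_t(s')-V_{t-1}(s')\big)-\xi_t(s,a).\tag{2}
$$

Soft iteration at temperature $\zeta>0$ uses $V_t(s)=\zeta\log\sum_ae^{Q_t(s,a)/\zeta}$ in both formulas.

### 2.3 Gumbel and Logistic Distribution

The laws $\mathrm{Gumbel}(0,\tau)$ and $\mathrm{Logistic}(0,\tau)$ have distribution functions $\exp(-e^{-x/\tau})$ and $(1+e^{-x/\tau})^{-1}$. We use two standard facts about independent $\mathrm{Gumbel}(0,\tau)$ variables $G_a$.

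1. The difference $G_1-G_2$ is $\mathrm{Logistic}(0,\tau)$, with characteristic function $\pi\tau u/\sinh(\pi\tau u)$.
2. The maximum $\max_a(x_a+G_a)$ has the law of $G_1+\tau\log\sum_ae^{x_a/\tau}$. It is attained at $a$ with probability proportional to $e^{x_a/\tau}$.

## 3 Characterization of the Bellman Error

### 3.1 Assumptions and Limit Laws

**Assumption 1.** There are $n\ge2$ actions. States are finite words of actions, and $s'=sa$.

This tree is the basic example of the injective transition map assumed by Lv and Zhou.

**Assumption 2.** The rewards $r(s,a)$ are i.i.d. and are drawn once. Their density $p$ has bounded variation, with $\int e^{k|y|}\,|dp|(y)<\infty$ for every $k$.

Uniform and Normal rewards are examples. We write $r$ for a generic reward.

**Assumption 3.** The sequences $(\xi_t(s,a))_{t\in\mathbb Z}$ are stationary in $t$, i.i.d. over pairs $(s,a)$, and independent of the rewards.

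Errors may be biased and correlated in time. Define

$$
\sigma^2=\tfrac12\mathbb E(\xi_1-\xi_0)^2,\qquad \lambda=\frac{\sigma^2}{1-\gamma}.
$$

For errors that are independent in time, $\sigma^2$ is their variance.

**Assumption 4.** We consider a sequence of problems with $n$ and $p$ fixed, along which $\gamma\to1$ and $\xi_0\to0$ in probability. For every $k$, $\mathbb Ee^{k|\xi_0|}$ is bounded. Moreover $\sigma>0$ and $\mathbb E(\xi_1-\xi_0)^4\le C\sigma^4$.

Limits refer to this sequence unless stated otherwise. In each problem we use the stationary solution of (1), which is a supremum over paths from $s_0=s$:

$$
V_t(s)=\sup_{a_0,a_1,\dots}\ \sum_{j\ge0}\gamma^j\,(r+\xi_{t-j})(s_j,a_j).\tag{3}
$$

The expected maximum of $n^j$ copies of a variable with an exponential moment is $O(j)$. Hence the series converges. For the same reason, an initialization that is bounded, or identically distributed with an exponential moment, is forgotten at rate $t\gamma^t$. The Bellman errors at a given depth are i.i.d., so their law is also the limit of their histogram.

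Let $\psi(u)=\log n+\log\mathbb Ee^{ur}$. Since $r$ has no atoms, $u\psi'(u)-\psi(u)$ increases strictly from $-\log n$ to $\infty$ on $[0,\infty)$. Define $\theta$, $\tau$ and $v$ by

$$
\theta\psi'(\theta)=\psi(\theta),\qquad\tau=1/\theta,\qquad v=\psi(\theta)/\theta=\psi'(\theta).\tag{4}
$$

Thus tilting $p$ by $e^{r/\tau}$ costs exactly $\log n$ in KL divergence. The number $\tau$ is the freezing temperature of Derrida and Spohn.

**Lemma 1 (Crossover law).** *For each $\lambda\in(0,\infty)$ there is a unique smooth distribution function $F_\lambda$ with a positive symmetric density such that*

$$
-\frac{F_\lambda''(z)}{F_\lambda'(z)}=\frac z\lambda+\frac{2F_\lambda(z)-1}{\tau}.\tag{5}
$$

*Its density is at most $C_\lambda e^{-z^2/2\lambda}$. As $\lambda\to\infty$, this law converges to $\mathrm{Logistic}(0,\tau)$.*

We write $F_\infty$ for the $\mathrm{Logistic}(0,\tau)$ distribution function and $F_0$ for the standard Normal one. For $\lambda\in[0,\infty]$ put $\Phi_\lambda(z)=\int_{-\infty}^zF_\lambda$. In particular, $\Phi_\infty(z)=\tau\log(1+e^{z/\tau})$.

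### 3.2 Two Coupled Value Functions

By (2), we need the joint law of $V_t(s)$ and $V_{t-1}(s)$. We work with a slightly more general pair, which will also cover Sections 4 and 5.

Fix $\theta<\theta_2<\theta_1$. Consider discount factors $\gamma\to1$ and pairs $(\eta,\eta')$ independent of $r$. We call this sequence *admissible* if $\eta$ and $\eta'$ have the same law, $\eta\to0$ in probability, and $\mathbb Ee^{\theta_1|\eta|}$ is bounded. Let $(V,V')$ solve

$$
(V,V')\overset d=\Big(\max_a(r_a+\eta_a+\gamma V_a),\ \max_a(r_a+\eta'_a+\gamma V'_a)\Big).\tag{6}
$$

Here the subscript $a$ marks independent copies, and $(V_a,V_a')$ is independent of $(r_a,\eta_a,\eta_a')$. The argument after (3) shows that (6) has a unique solution with an exponential moment, and that iteration from any law with an exponential moment converges to it. Two-copy recursions of this kind are used by Aldous and Bandyopadhyay (2005). The pair $(V_t(s),V_{t-1}(s))$ solves (6) with $(\eta,\eta')=(\xi_1,\xi_0)$.

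Put $m=\mathbb EV$, $c=\kappa m$, $X=V-m$ and $X'=V'-m$. Define

$$
T(x)=\mathbb P(X>x),\qquad S(x,z)=\mathbb P\big(\max(X,X'+z)>x\big).
$$

We call a sequence of points $x$ *intermediate* if $x\to\infty$ and $\kappa x\to0$.

**Lemma 2 (Exponential tail).** *For an admissible sequence, $c\to v$ and $\mathbb E|X|$ is bounded. For intermediate $x$, we have $T(x+y)/T(x)\to e^{-y/\tau}$ locally uniformly in $y$.*

So the value has an exponential tail over a long range, even if rewards and errors are bounded. The next lemma is the main step. Write $\Delta=\eta'-\eta$, $\bar\eta=\max(|\eta|,|\eta'|)$, $\sigma_\eta^2=\frac12\mathbb E\Delta^2$ and $\lambda_\eta=\sigma_\eta^2/\kappa$.

**Lemma 3 (Joint law for bounded $\lambda$).** *Consider an admissible sequence with $0<\lambda_\eta\to\lambda_0\in[0,\infty)$. Put $b=1$ if $\lambda_0>0$, and $b=\sqrt{\lambda_\eta}$ if $\lambda_0=0$. Assume that*

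$$
\mathbb E\big[\Delta^2(\bar\eta+|\Delta|/b)\,e^{\theta_2\bar\eta}\big]=o(\sigma_\eta^2).\tag{7}
$$

*Then $\sup_{x,z}|S(x,z)-T(x-b\Phi_{\lambda_0}(z/b))|=o(b)$, and $(X-X')/b\Rightarrow F_{\lambda_0}$.*

The proof compares $S$ with explicit sub- and supersolutions, in the manner of Barles and Souganidis (1991). In the exponential tail, (5) is the condition that makes their first-order error vanish. Elsewhere the error is absorbed by concavity or by a barrier. The form of (5) is suggested by the Parisi equation for hierarchical spin glasses; see Bovier and Kurkova (2004) for these models. We use no result from that theory.

**Lemma 4 (Joint law for $\lambda\to\infty$).** *Let $(\xi_1,\xi_0)$ be as in Assumptions 3–4, with $\sigma^2/\kappa\to\infty$. Let $(\eta,\eta')=(\xi_1+\omega,\xi_0+\omega')$, where $(\omega,\omega')$ is admissible and independent of $(r,\xi_1,\xi_0)$. Then $S(x,z)-T(x-\Phi_\infty(z))\to0$ for all $x,z$, and $X-X'\Rightarrow\mathrm{Logistic}(0,\tau)$.*

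### 3.3 The Logistic, Crossover and Normal Regimes

**Theorem 1 (Limit law of the Bellman error).** *Under Assumptions 1–4, the following hold.*

1. *If $\lambda\to\infty$, then $\varepsilon_t\Rightarrow\mathrm{Logistic}(0,\tau)$.*
2. *If $\lambda\to\lambda_0\in(0,\infty)$, then $\varepsilon_t\Rightarrow F_{\lambda_0}$.*
3. *If $\lambda\to0$, then $(\varepsilon_t+\xi_t)/\sqrt\lambda\Rightarrow\mathrm{Normal}(0,1)$. For centred errors that are independent in time, the term $\xi_t$ can be omitted.*

*In particular, $\varepsilon_t\Rightarrow\mathrm{Logistic}(0,\tau)$ if and only if $\sigma^2/(1-\gamma)\to\infty$.*

Informally, for small $\lambda$ two consecutive iterations select the same path, and the Bellman error is a sum of errors along it. For large $\lambda$ they select different paths among many that are nearly optimal. The Bellman error then reflects the spacing of these paths, which is set by the rewards. In this regime, reducing the approximation error does not reduce the Bellman error.

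**Example 1.** Normal rewards with variance one give $\tau=1/\sqrt{2\log n}$. Take $n=2$ and independent errors equal to $\pm(1-\gamma)^{1/4}$ with equal probability. The errors vanish uniformly. Yet the Bellman error converges to a Logistic law with $\tau\approx0.85$ and standard deviation about $1.54$.

**Remark 1.** Some condition on the rewards is necessary. Suppose one path has rewards $1$, all other rewards are $0$, and the errors are independent with $|\xi_t|<1/2$. That path is then always selected. The Bellman error on it is a weighted sum of errors, with variance asymptotic to $\lambda$.

**Remark 2.** Consider a finite problem with $N$ states and independent uniformly chosen successors. A forward neighbourhood of fixed depth $k$ is a tree with probability tending to one as $N\to\infty$. Deeper levels contribute $O(\sum_{j\ge k}j\gamma^j)$ to (3) in $L^1$. So Theorem 1 also holds for these problems when $N$ grows fast enough.

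### 3.4 Gumbel Errors in a Fixed Environment

Theorem 1 averages over the rewards. The Logistic law also holds at a single pair of a single environment.

**Theorem 2 (Gumbel error model).** *Under Assumptions 1–4, suppose that the errors are independent in time and $\lambda\to\infty$. There are numbers $\bar Q(s,a)$, depending only on the rewards, such that the following hold for each $s$, in probability over the rewards.*

1. *Given the rewards, the variables $Q_t(s,a)-\bar Q(s,a)$, for all $a$ and finitely many $t$, converge in law to independent $\mathrm{Gumbel}(0,\tau)$ variables. Given the rewards, $\varepsilon_t(s,a)$ converges in law to $\mathrm{Logistic}(0,\tau)$.*
2. *We have $\bar Q(s,a)-r(s,a)-\gamma\tau\log\sum_{a'}e^{\bar Q(s',a')/\tau}\to0$.*
3. *The conditional probability that $a$ is greedy for $Q_t(s,\cdot)$ differs from $e^{\bar Q(s,a)/\tau}/\sum_{a'}e^{\bar Q(s,a')/\tau}$ by $o(1)$.*

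Part 2 concerns one Bellman step. It does not bound the distance from $\bar Q$ to the soft optimal Q-function.

## 4 Soft Bellman Iteration and Reward Scaling

Log-sum-exp is nonexpansive and lies within $\zeta\log n$ of the maximum. Hence soft iteration also has a stationary solution, which lies within $\zeta\log n/\kappa$ of (3).

**Theorem 3 (Soft Bellman error).** *Under Assumptions 1–4, consider soft iteration at a fixed temperature $\zeta>0$.*

1. *If $\zeta\ge\tau$, then $\varepsilon_t\to0$ in probability, whatever the behaviour of $\lambda$.*
2. *If $\zeta<\tau$ and $\lambda\to\infty$, then $\varepsilon_t$ converges to the law with density*

$$
\frac{\sin(\pi\zeta/\tau)}{2\pi\zeta\,\big(\cosh(x/\tau)+\cos(\pi\zeta/\tau)\big)}.\tag{8}
$$

The law (8) is that of a scaled logarithm of a ratio of positive stable variables (Lamperti, 1958). It has variance $\pi^2(\tau^2-\zeta^2)/3$, and it tends to $\mathrm{Logistic}(0,\tau)$ as $\zeta\to0$.

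Multiplying the rewards by $\varphi>0$ replaces $\tau$ by $\varphi\tau$. So for $\lambda\to\infty$ there is a critical reward scale

$$
\varphi^*=\zeta/\tau .
$$

For $\varphi\le\varphi^*$, the Bellman error vanishes with the approximation error. For $\varphi>\varphi^*$, its limit law has variance $\pi^2(\varphi^2\tau^2-\zeta^2)/3$. This gives a precise sense in which rewards can be scaled too far, an effect reported by Haarnoja et al. (2018) and discussed by Lv and Zhou.

## 5 Bellman Error with Stochastic Transitions

Let each pair $(s,a)$ have $k+1$ successors, reached with probabilities $1-\nu,\nu_1,\dots,\nu_k$, where $\nu=\sum_j\nu_j$. All successors are distinct, so the states still form a tree. In (1) and (2), replace the value of $s'$ by its expectation over the successors.

**Theorem 4 (Nearly deterministic transitions).** *In this model, let Assumptions 2–4 hold, with $k$ fixed and $\nu\to0$. Then parts 1 and 2 of Theorem 1 hold, with the same $\tau$ and with*

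$$
\lambda=\frac{\sigma^2}{1-\gamma+\nu}.
$$

No relation between $\nu$ and $1-\gamma$ is required. Random transitions act on the limit law as additional discounting.

## 6 The Likelihood Loss

By (5), the negative log-likelihood of $F_\lambda$ is, up to a constant,

$$
\mathcal L_\lambda(z)=\frac{z^2}{2\lambda}+\frac1\tau\int_0^z\big(2F_\lambda(u)-1\big)\,du .
$$

This loss is even and strictly convex. As $\lambda\to0$, $\mathcal L_\lambda(\sqrt\lambda z)\to z^2/2$. As $\lambda\to\infty$, Lemma 1 gives

$$
\mathcal L_\lambda(z)\to\frac z\tau+2\log(1+e^{-z/\tau})-\log4 .
$$

The MSE and LLoss are therefore the two ends of one family. In our model, the scale parameter of LLoss is determined by (4).

## 7 Conclusion and Future Direction

We have determined the stationary law of the Bellman error in a long-horizon model with vanishing approximation errors. The Logistic law appears without any Gumbel input, at a scale set by the rewards, exactly when $\sigma^2\gg1-\gamma$.

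The results are asymptotic and give no rates. They require i.i.d. rewards and errors that are independent across pairs, whereas neural networks share errors between pairs. We make no claim about which loss trains better. Natural next steps are to allow spatially correlated errors, to find how many states Remark 2 needs, and to treat a fixed amount of transition noise.

## A Proofs for Lemmas and Theorems

We use two classical theorems.

- **Hammersley–Kingman–Biggins** (Biggins, 1976). The largest undiscounted reward sum $R_k$ over paths of length $k$ satisfies $R_k/k\to v$ almost surely.
- **Chung–Fuchs** (1951). A random walk on $\mathbb R$ whose steps have a density and mean zero almost surely visits every open interval infinitely often.

Inequalities along the sequence of problems are asserted for all sufficiently late problems. Suppose a quantity has a given limit along every intermediate sequence, in every subsequence of problems. Then, for any tolerance, there are $L,\delta>0$ such that it is within that tolerance of the limit on $[L,\delta/\kappa]$. Otherwise we could select an intermediate sequence of counterexamples.

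Write $W=r+\eta$ and $g(u)=1-(1-u)^n$ for $u\in[0,1]$. Extend $g$ by $nu$ for $u<0$ and by $1$ for $u>1$. It is nondecreasing, concave and $n$-Lipschitz. By (6),

$$
T=g(q),\qquad q(x)=\mathbb E\,T\Big(\frac{x+c-W}\gamma\Big),\qquad q\le T\le nq.\tag{9}
$$

For $u\in[0,1]$ we have $g(u)-ug'(u)=\mathbb P(\mathrm{Bin}(n,u)\ge2)\ge u^2$. The tangent line at $u$ gives, for $\alpha\ge0$,

$$
g((1+\alpha)u)\le(1+\alpha)g(u)-\alpha u^2.\tag{10}
$$

Apply this with $(1-\alpha)u$ and $\alpha/(1-\alpha)$ in place of $u$ and $\alpha$. For $0\le\alpha\le1/4$ it gives

$$
g((1-\alpha)u)\ge(1-\alpha)g(u)+\tfrac12\alpha u^2.\tag{11}
$$

### A.1 Proof for Lemma 1

For $k>0$, solve $H''=-H'(z/\lambda+H/\tau)$ with $H(0)=0$ and $H'(0)=k$. The solution is odd and satisfies

$$
0<H'(z)=k\exp\Big(-\frac{z^2}{2\lambda}-\frac1\tau\int_0^zH\Big)\le ke^{-z^2/2\lambda}.
$$

So it is global, and $H(\infty)$ is continuous in $k$ and tends to $0$ with $k$. If $H(\infty)\le1$, then $H(\infty)\ge k\int_0^\infty e^{-z^2/2\lambda-z/\tau}dz$. Hence $H(\infty)>1$ for large $k$. Choose $k$ with $H(\infty)=1$, and put $F_\lambda=(1+H)/2$.

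For uniqueness, let $F$ be a solution and put $I=F'\circ F^{-1}$. Then $I''=-2/\tau-1/(\lambda I)$ on $(0,1)$, and $I$ vanishes at both ends. At a positive maximum of a difference $I_1-I_2$ of two such functions, its second derivative would be positive. So $I$ is unique, and by symmetry so is $F$.

Multiplying (5) by $F_\lambda'$ and integrating gives

$$
\Phi_\lambda-z\Phi_\lambda'=\lambda\big(\Phi_\lambda''-\theta\,\Phi_\lambda'(1-\Phi_\lambda')\big).\tag{12}
$$

The left side equals $\int_z^\infty uF_\lambda'(u)\,du\ge0$. Hence $F_\lambda'\ge\theta F_\lambda(1-F_\lambda)$, and so $F_\lambda\ge F_\infty$ on $[0,\infty)$. The left side is therefore at most $\int_0^\infty(1-F_\infty)=\tau\log2$. Thus $F_\lambda'-\theta F_\lambda(1-F_\lambda)\to0$ uniformly as $\lambda\to\infty$. Since $F_\lambda(0)=1/2$, Gronwall's inequality gives $F_\lambda\to F_\infty$. ∎

### A.2 Proof for Lemma 2

**The mean.** For $0<u<\theta_1$, put $\psi_\gamma(u)=\log n+\log\mathbb Ee^{uW}$. This tends to $\psi(u)$. Bounding the maximum by a sum and using Jensen's inequality gives

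$$
\log\mathbb Ee^{uV}\le\psi_\gamma(u)+\gamma\log\mathbb Ee^{uV}.
$$

The same estimate for the iterates started from zero, together with Fatou's lemma, shows that the left side is finite. Hence

$$
c\le\frac{\psi_\gamma(u)}u,\qquad T(x)\le\exp\Big(-ux+\frac{\psi_\gamma(u)-uc}\kappa\Big).\tag{13}
$$

Taking $u=\theta$ gives $\limsup c\le v$.

For the lower bound, iterate (6) $k$ times and choose the path that is best for the first $k$ weights. For fixed $k$ this gives $(1-\gamma^k)m\ge\mathbb ER_k-o(1)$, so $\liminf c\ge\mathbb ER_k/k$. The variable $R_k/k$ is bounded below by the average along one path, which converges in $L^1$. Fatou's lemma now gives $\liminf c\ge v$.

**Tightness.** We use the argument of Dekking and Host (1991). Choosing the action with the largest $V_a$ gives

$$
m\ge\mathbb EW+\gamma\big(m+\tfrac12\mathbb E|V_1-V_2|\big).
$$

Therefore $\mathbb E|X|\le\mathbb E|V_1-V_2|\le2(c-\mathbb EW)/\gamma\le C$.

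**A lower bound on the tail.** The number $v$ is the mean of a tilt of $p$. So there is $h_0>0$ with $\mathbb P(r>v+3h_0)>0$, and then $\mathbb P(W\ge c+2h_0)\ge1/C$. On this event, $(x+c-W)/\gamma\le x-h_0$ whenever $x\le h_0/\kappa$. By (9),

$$
T(x)\ge T(x-h_0)/C\qquad\text{for }x\le h_0/\kappa.\tag{14}
$$

Together with tightness, this shows that $T(L)$ is bounded away from zero for each fixed $L$.

**The ratio.** Let $x$ be intermediate. By (14), the monotone functions $y\mapsto T(x+y)/T(x)$ are locally bounded away from $0$ and $\infty$. Let $h$ be a pointwise limit along a subsequence. Since $T(x+y)\to0$, we have $T(x+y)/q(x+y)\to n$. Also

$$
(x+y+c-W)/\gamma-x\Rightarrow y+v-r,
$$

and the limit has a density. Fatou's lemma in (9) gives $h(y)\ge n\,\mathbb Eh(y+v-r)$. Thus $H(y)=e^{\theta y}h(y)$ satisfies

$$
H(y)\ge\mathbb E\big[ne^{\theta(r-v)}H(y+v-r)\big].
$$

By (4), the weight $ne^{\theta(r-v)}$ defines a probability law under which $v-r$ has mean zero. Along the random walk with these steps, $H$ is a nonnegative supermartingale, so it converges. By the Chung–Fuchs theorem, $H$ has the same value at all its continuity points. Since $h$ is monotone and $h(0)=1$, we get $h(y)=e^{-\theta y}$. Monotonicity makes the convergence locally uniform. ∎

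### A.3 Three Auxiliary Lemmas

By Lemma 2, there are $L_0,\delta_0>0$ with $T(x-1)\le e^{\theta_2}T(x)$ on $[L_0,\delta_0/\kappa]$. Since $T(L_0)\ge1/C$, it follows that

$$
T(x-y)\le Ce^{\theta_2y}\,T(x)\qquad\text{for }y\ge0,\ x\le\delta_0/\kappa.\tag{15}
$$

Define

$$
M(x)=\sup_{y\ge0}e^{-\theta_2y}T(x-y),\qquad f(x)=\mathbb E\,T\Big(\frac{x+c-r}\gamma\Big).
$$

Note that $q(x)=\mathbb Ef(x-\eta)=\mathbb Ef(x-\eta')$.

**Lemma 5 (Regularity).** *For an admissible sequence:*

1. *$T\le M\le1$ and $M(x+y)\le e^{\theta_2|y|}M(x)$. On $(-\infty,\delta_0/\kappa]$ we have $M\le CT$.*
2. *For each $\delta>0$ there is $\delta'>0$ such that $M(x)\le e^{-\theta x-\delta'/\kappa}$ for $x\ge\delta/\kappa$.*
3. *$f$ is $C^3$, with $|f^{(j)}|\le CM$ for $j\le3$, and $|T'|\le C$.*
4. *For intermediate $x$ and $j=1,2$, we have $f^{(j)}(x)/T(x)\to(-\theta)^j/n$.*

*Proof.* Part 1 follows from the definition and (15). Also $M(x/\gamma)\le CM(x)$ for all $x$. For $x\ge0$ this holds because $M$ is nonincreasing, and for $x<0$ because $M(x)\ge T(0)$.

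For $u\in(\theta,\theta_2]$, the tail bound in (13) passes from $T$ to $M$. So for $x\ge\delta/\kappa$,

$$
M(x)\le e^{-\theta x}\exp\Big(\frac{-(u-\theta)\delta+\psi(u)-uv+o(1)}\kappa\Big).
$$

By (4), $\psi(u)-uv=O((u-\theta)^2)$. Taking $u$ close to $\theta$ proves part 2.

Since $p$ has bounded variation, $f$ is Lipschitz, and so $T$ is continuous. We can then differentiate successively, using

$$
f^{(j+1)}(x)=\gamma^{-j}\int T^{(j)}\Big(\frac{x+c-y}\gamma\Big)\,dp(y),\qquad q^{(j)}(x)=\mathbb Ef^{(j)}(x-\eta),\qquad T=g(q).
$$

If $|T^{(j)}|\le CM$, the first integrand is at most $Ce^{\theta_2|y|}M(x)$. The bound $CM$ then passes in turn to $f^{(j+1)}$, $q^{(j+1)}$ and $T^{(j+1)}$. This proves part 3.

For part 4, suppose that $T^{(j)}(x+y)/T(x)\to(-\theta)^je^{-\theta y}$ for all intermediate $x$, locally uniformly in $y$. This holds for $j=0$. Dominated convergence gives

$$
\frac{f^{(j+1)}(x)}{T(x)}\to(-\theta)^j\int e^{\theta(y-v)}\,dp(y)=\frac{(-\theta)^{j+1}}n .
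$$

Since $e^{\theta_2|\eta|}$ is uniformly integrable, $q^{(j+1)}(x)/T(x)$ has the same limit. Finally $T'=g'(q)q'$ and $g'(q)\to n$. This gives the hypothesis for $j=1$, and part 4 follows. ∎

A *wave of speed $c_0$* is a positive function $U(x)=\mathbb P(Y>x)$, with $Y$ real-valued, such that $U(x)=g(\mathbb EU(x+c_0-r))$. Waves are continuous because $r$ has a density. They are closely related to the fixed points studied by Durrett and Liggett (1983). We need only the following fact.

**Lemma 6 (Comparison of waves).** *If two waves of the same speed satisfy $\limsup_{x\to\infty}U_1(x)/U_2(x)\le1$, then $U_1\le U_2$.*

*Proof.* The ratio tends to $1$ at $-\infty$. If its supremum is $1+\alpha>1$, it is attained at some $x$. By (10),

$$
U_1(x)\le g\big((1+\alpha)\mathbb EU_2(x+c_0-r)\big)<(1+\alpha)U_2(x),
$$

which is a contradiction. ∎

**Lemma 7 (Law of the difference).** *Let $0<b\le1$ and $\lambda_0\in[0,\infty]$. Suppose that for all $L$ and $z$,*

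$$
\int_{-L}^L\big[S(x,bz)-T(x-b\Phi_{\lambda_0}(z))\big]\,dx=o(b).
$$

*Then $(X-X')/b\Rightarrow F_{\lambda_0}$.*

*Proof.* Subtract the hypotheses for $z_1<z_2$, divide by $b$, and use Fubini's theorem. This gives

$$
\int_{z_1}^{z_2}\mathbb P\big(X-X'<bz,\ |X'+bz|\le L\big)\,dz=\int_{z_1}^{z_2}F_{\lambda_0}(z)\,\mathbb P\big(|X+b\Phi_{\lambda_0}(z)|\le L\big)\,dz+o(1).
$$

By tightness we can let $L\to\infty$. So the distribution function of $(X-X')/b$ converges to $F_{\lambda_0}$ after integration over any interval. By monotonicity it converges pointwise. ∎

### A.4 Proof for Lemma 3

**Step 1: a comparison principle.** For bounded measurable $U$, define the monotone operator

$$
\mathcal NU(x,z)=g\Big(\mathbb E\,U\Big(\frac{x+c-W}\gamma,\frac{z+\Delta}\gamma\Big)\Big).
$$

One iteration of the centred form of (6) acts on the function $S$ of a pair by $\mathcal N$. The pair $(X+K,X+K)$ has the function $T(x-z^+-K)$. The iterates of this function under $\mathcal N$ therefore converge pointwise to $S$, for any constant $K$. It follows that:

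- if $U\ge\mathcal NU$ and $U\ge T(x-z^+-K)$ for some $K$, then $U\ge S$;
- if $U\le\mathcal NU$ and $U\le T(x-z^+-K)$ for some $K$, then $U\le S$.

**Step 2: the error in one iteration.** Put $\Phi(z)=b\Phi_{\lambda_0}(z/b)$. We have $\sigma_\eta^2=O(\kappa b^2)$ and $0\le\Phi'\le1$. Uniformly in $w$,

$$
|\Phi(w)-w^+|+|w\Phi'(w)-\Phi(w)|+w^2|\Phi''(w)|\le Cb,\qquad|\Phi''|\le C/b,\qquad|\Phi'''|\le C/b^2,
$$

and

$$
w\Phi'-\Phi+\lambda_\eta\Phi''=\lambda_\eta\theta\,\Phi'(1-\Phi')+o(b).\tag{16}
$$

For $\lambda_0>0$, (16) follows from (12). For $\lambda_0=0$, its left side is zero and $\lambda_\eta=b^2=o(b)$.

Fix $\iota\in(0,1)$ and put $\Phi_\pm=\Phi\pm\iota b$. Given $(x,z)$ and a sign, define

$$
y=x-\Phi_\pm(z),\qquad w=z/\gamma,\qquad\beta=\Phi'(w),
$$

$$
d=\gamma\Phi_\pm(w)-\Phi_\pm(\gamma w),\qquad D=\gamma\big(\Phi(w+\Delta/\gamma)-\Phi(w)\big).
$$

Then

$$
\frac{x+c-W}\gamma-\Phi_\pm\Big(\frac{z+\Delta}\gamma\Big)=\frac{y+c-W-D-d}\gamma .
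$$

The expectation of $T$ at this point is $q(y)+R$, where

$$
R=\mathbb Ef(y-\eta-D-d)-\mathbb Ef(y-\eta).
$$

All estimates below are uniform in $(x,z)$. Taylor's formula gives

$$
d=\kappa\big(w\Phi'(w)-\Phi(w)\mp\iota b\big)+o(\kappa b),
$$

$$
D-\beta\Delta=\frac{\Phi''(w)}{2\gamma}\Delta^2+O(|\Delta|^3/b^2),\qquad D^2-\beta\Delta^2=-\beta(1-\beta)\Delta^2+O(|\Delta|^3/b).
$$

Since $D$ lies between $0$ and $\Delta$, we have $|\eta+D|\le\bar\eta$. By Lemma 5, the shift by $d$ contributes $-df'(y)+o(\kappa b)M(y)$ to $R$.

From the rest of $R$, subtract $\beta[\mathbb Ef(y-\eta-\Delta)-\mathbb Ef(y-\eta)]$. This quantity is zero because $\eta$ and $\eta'$ have the same law. Expanding around $y-\eta$ leaves

$$
\mathbb E\Big[-f'(y-\eta)(D-\beta\Delta)+\tfrac12f''(y-\eta)(D^2-\beta\Delta^2)\Big]+O\big(\mathbb E|\Delta|^3e^{\theta_2\bar\eta}\big)M(y).
$$

For $j=1,2$, Lemma 5 gives $|f^{(j)}(y-\eta)-f^{(j)}(y)|\le C\bar\eta e^{\theta_2\bar\eta}M(y)$. By (7), this replacement and all cubic remainders cost $o(\sigma_\eta^2/b)M(y)=o(\kappa b)M(y)$. Hence

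$$
R=-\big(d+\sigma_\eta^2\Phi''(w)\big)f'(y)-\sigma_\eta^2\beta(1-\beta)f''(y)+o(\kappa b)M(y).
$$

Using (16), we obtain

$$
R=\pm\iota\kappa b\,f'(y)-\sigma_\eta^2\beta(1-\beta)\big(\theta f'(y)+f''(y)\big)+o(\kappa b)M(y).
$$

In particular, $|R|\le C\kappa bM(y)$ everywhere. For intermediate $y$, part 4 of Lemma 5 gives $f'/T\to-\theta/n$ and $(\theta f'+f'')/T\to0$. So there are $L>0$ and $\delta\in(0,\delta_0]$ such that

$$
\pm R\le-\frac{\iota\theta}{2n}\,\kappa b\,T(y)\qquad\text{for }L\le y\le\delta/\kappa.\tag{17}
$$

**Step 3: a barrier for large $y$.** Take $\delta'$ from part 2 of Lemma 5 for this $\delta$. Define

$$
B(y)=e^{-\delta'/\kappa-\theta y^+},\qquad\tilde B=\mathbb E\,B\Big(\frac{y+c-W-D-d}\gamma\Big).
$$

Always $\tilde B\le e^{-\delta'/\kappa}$. Moreover $n\,\mathbb E\exp(\theta(r+\bar\eta+|d|-c)/\gamma)\to1$ and $1/\gamma\ge1+\kappa$. Therefore

$$
n\tilde B\le(1+o(1))\,e^{-\theta\kappa y}B(y)\qquad\text{for }y\ge0.\tag{18}
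$$

**Step 4: sub- and supersolutions.** Let $\alpha=A\kappa b$, with a constant $A$ to be chosen. Define

$$
U_\pm(x,z)=(1\pm\alpha)T(y)\pm bB(y).
$$

Then $\mathcal NU_\pm=g\big((1\pm\alpha)(q(y)+R)\pm b\tilde B\big)$. By (10), (11) and the Lipschitz bound on $g$,

$$
\pm(U_\pm-\mathcal NU_\pm)\ \ge\ \tfrac12\alpha\,q(y)^2+bB(y)-n\big(\pm(1\pm\alpha)R+b\tilde B\big)^+ .
$$

We show that the right side is nonnegative. Put $\delta''=\min(\delta,\delta'/(2\theta_2))$.

- For $y\le L$, we have $q(y)\ge T(L)/n$, which is bounded away from zero. The last term is at most $C\kappa b$, with $C$ independent of $A$. Choose $A$ large.
- For $L\le y\le\delta''/\kappa$, (15) gives $T(y)\ge e^{-\delta'/2\kappa}/C$. So $\tilde B=o(\kappa T(y))$, and the last term vanishes by (17).
- For $\delta''/\kappa\le y\le\delta/\kappa$, we have $\pm R\le0$ by (17), and $n\tilde B\le B(y)$ by (18).
- For $y\ge\delta/\kappa$, we have $|R|\le C\kappa bB(y)$, and $n\tilde B\le(e^{-\theta\delta}+o(1))B(y)$.

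Since $\Phi_\pm(z)-z^+$ is bounded, Step 1 gives $U_-\le S\le U_+$. We have $\alpha=o(b)$, $\sup B\to0$ and $|T'|\le C$. Hence

$$
\sup_{x,z}|S(x,z)-T(x-\Phi(z))|\le(C\iota+o(1))\,b,
$$

with $C$ independent of $\iota$. Let $\iota\to0$ and apply Lemma 7. ∎

### A.5 Proof for Lemma 4

**Lower bound.** Fix $\lambda_0\in(0,\infty)$. Using an independent coin, let $\tilde\eta=\xi_0+\omega$ with probability $\lambda_0\kappa/\sigma^2$, and let $\tilde\eta=\eta$ otherwise. The pair $(\eta,\tilde\eta)$ is admissible and has $\lambda_\eta=\lambda_0$.

It also satisfies (7) with $b=1$. To see this, put $\bar\xi=\max(|\xi_0|,|\xi_1|)$. By Assumption 4 and the Cauchy–Schwarz inequality,

$$
\mathbb E\big[(\xi_1-\xi_0)^2e^{\theta_2\bar\xi}\big]=O(\sigma^2),\qquad\mathbb E\big[(\xi_1-\xi_0)^2\bar\xi e^{\theta_2\bar\xi}\big]=o(\sigma^2).\tag{19}
$$

Also $\omega$ is independent of these variables, and $\mathbb E|\omega|e^{\theta_2|\omega|}\to0$. The coin multiplies both sides of (7) by the same factor.

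Among pairs with two equal given marginals, the diagonal pair has the largest joint distribution function. Apply this to $(\omega,\omega')$ and to $(\eta,\eta')$. It shows that the joint distribution function of $(\eta,\tilde\eta)$ is at least that of $(\eta,\eta')$.

This order is preserved by scaling, by adding independent vectors, and by taking coordinatewise maxima of independent vectors. By iteration, it passes to the solutions of (6). These solutions have the same marginal tail $T$. So Lemma 3 gives

$$
S(x,z)\ge T(x-\Phi_{\lambda_0}(z))-o(1).
$$

By Lemma 1 and Fatou's lemma, $\liminf_{\lambda_0\to\infty}\Phi_{\lambda_0}(z)\ge\Phi_\infty(z)$. Since $|T'|\le C$, we obtain $S(x,z)\ge T(x-\Phi_\infty(z))-o(1)$.

**Upper bound.** Pass to a subsequence along which $(X,X')\Rightarrow(Y,Y')$. The limit satisfies

$$
(Y,Y')\overset d=\Big(\max_a(r_a-v+Y_a),\ \max_a(r_a-v+Y_a')\Big).
$$

Put $T_\infty(x)=\mathbb P(Y>x)$, which is positive by (14). Then $T_\infty$ and $U(x)=\mathbb P(\max(Y,Y'+z)>x)$ are waves of speed $v$.

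Lemma 2 and a diagonal choice of problems give

$$
T_\infty(x+y)/T_\infty(x)\to e^{-\theta y}\qquad\text{as }x\to\infty.\tag{20}
$$

Therefore $U(x)\le T_\infty(x)+T_\infty(x-z)\sim T_\infty(x-\Phi_\infty(z))$. Lemma 6 gives $U(x)\le T_\infty(x-\Phi_\infty(z))$ for all $x$.

This proves the first claim. The second follows from bounded convergence and Lemma 7 with $b=1$. ∎

### A.6 Proof for Theorem 1

Take $(\eta,\eta')=(\xi_1,\xi_0)$. By (2), $\varepsilon_t+\xi_t$ has the law of $\gamma(X-X')$, and $\xi_t\to0$. Part 1 is Lemma 4 with $\omega=\omega'=0$.

For parts 2 and 3, Hölder's inequality gives $\mathbb E|\Delta|^3e^{\theta_2\bar\eta}=O(\sigma^3)$. In both cases $\sigma/b=O(\sqrt\kappa)$. Together with (19) this proves (7), so Lemma 3 applies. For centred errors independent in time, $\mathbb E\xi_t^2/\lambda=\kappa\to0$.

If $\lambda\not\to\infty$, then $\lambda$ has a finite limit along a subsequence. There the limit law is a point mass or has Gaussian tails, so it is not Logistic. ∎

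### A.7 Proof for Theorem 2

By (3), the variables $X_t=V_t(s)-m$ for different $t$ use disjoint sets of errors. They are therefore i.i.d. given the rewards. Their conditional law is a tight sequence of random probability measures, because its mean is tight.

Pass to a subsequence along which this measure converges in law to a random measure with distribution function $J$. Then $(X_1,\dots,X_k)\Rightarrow(Y_1,\dots,Y_k)$, where the $Y_j$ are i.i.d. given $J$.

For any $z_1,\dots,z_k$, the function $U(x)=\mathbb P(\max_j(Y_j+z_j)>x)$ is a wave of speed $v$, as in A.5. Lemma 4 identifies it when $k=2$. With (20), this gives

$$
\mathbb P(Y_i+z_i>x,\ Y_j+z_j>x)=o(T_\infty(x))\qquad\text{as }x\to\infty,\text{ for }i\ne j.
$$

The Bonferroni inequalities now give $U(x)\sim T_\infty(x-\tau\log\sum_je^{z_j/\tau})$. By Lemma 6, used in both directions, these two waves are equal.

Write $x\oplus y=-\tau\log(e^{-x/\tau}+e^{-y/\tau})$. We have shown that

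$$
\mathbb E\prod_{j=1}^kJ(x_j)=1-T_\infty(x_1\oplus\dots\oplus x_k).
$$

Expanding the square gives $\mathbb E\big(J(x)J(y)-J(x\oplus y)\big)^2=0$. By right continuity, almost surely $J(x)J(y)=J(x\oplus y)$ for all $x,y$.

So $u\mapsto J(-\tau\log u)$ is monotone, turns sums into products, and has limits $1$ and $0$. It equals $e^{-Zu}$ for a random $Z\in(0,\infty)$. Thus $J$ is almost surely a translate of $\mathrm{Gumbel}(0,\tau)$.

Let $\ell(s)$ be the $1/e$ quantile of $V_t(s)$ given the rewards. The continuous mapping theorem gives, along the whole sequence,

$$
\sup_x\big|\mathbb P(V_t(s)-\ell(s)\le x\mid\text{rewards})-\exp(-e^{-x/\tau})\big|\to0\quad\text{in probability}.\tag{21}
$$

Put $\bar Q(s,a)=r(s,a)+\gamma\ell(sa)$. Then

$$
Q_t(s,a)-\bar Q(s,a)=\gamma\big(V_{t-1}(sa)-\ell(sa)\big)+\xi_t(s,a).
$$

Given the rewards, these variables are independent over $a$ and $t$. So (21) and (2) prove part 1.

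The convergence of their distribution functions is uniform. Hence the second fact of Section 2.3 applies up to $o(1)$, uniformly in the locations. This gives part 3. Comparing $1/e$ quantiles gives $\ell(s)-\tau\log\sum_ae^{\bar Q(s,a)/\tau}\to0$, which proves part 2. ∎

### A.8 Proof for Theorem 3

Let $V,V'$ be two consecutive soft values of a state. By (2), it suffices to find the limit law of $V-V'$.

**Part 2.** Let $G,G'$ be independent $\mathrm{Gumbel}(0,\zeta)$ variables, independent of everything else. We use the self-decomposability of the Gumbel law (Shanbhag and Sreehari, 1977).

Let $P$ be an independent positive stable variable with $\mathbb Ee^{-uP}=e^{-u^\gamma}$, and put $\omega=\gamma\zeta\log P$. Conditioning on $P$ shows that $\gamma G+\omega$ has the law of $G$. Consequently

$$
\mathbb Ee^{u\omega}=\frac{\Gamma(1-\zeta u)}{\Gamma(1-\gamma\zeta u)}\to1\qquad\text{for every }u<1/\zeta.
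$$

Choose $\theta_1\in(\theta,1/\zeta)$. With an independent copy $\omega'$, the pair $(\omega,\omega')$ is admissible.

By Section 2.3, $V+G$ has the law of $\max_a(r_a+\xi_a+\gamma V_a+G_a)$, and the same holds jointly with $V'+G'$. Decompose each $G_a$ as above. This shows that $(V+G,V'+G')$ solves (6) with $(\eta,\eta')=(\xi_1+\omega,\xi_0+\omega')$.

By Lemma 4, $(V-V')+(G-G')\Rightarrow\mathrm{Logistic}(0,\tau)$. Dividing characteristic functions gives

$$
\mathbb Ee^{iu(V-V')}\to\frac{\tau\sinh(\pi\zeta u)}{\zeta\sinh(\pi\tau u)}.
$$

This is the characteristic function of (8), by the standard integral

$$
\int_0^\infty\frac{\cos uy}{\cosh y+\cos\beta}\,dy=\frac{\pi\sinh\beta u}{\sin\beta\,\sinh\pi u},\qquad0<\beta<\pi.
$$

**Part 1.** Put $c=\kappa\,\mathbb EV$, and define $\psi_\gamma$ as in A.2 with $W=r+\xi_0$. We have $\mathbb Ee^{V/\zeta}=e^{\psi_\gamma(1/\zeta)}\mathbb Ee^{\gamma V/\zeta}$, so $c\le\zeta\psi_\gamma(1/\zeta)$.

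Log-sum-exp dominates the maximum. Hence $\liminf c\ge v$, and the tightness argument of A.2 applies. Pass to a subsequence along which $c\to c_0\in[v,\zeta\psi(1/\zeta)]$ and the centred pair converges to $(Y,Y')$. Put $Z=e^{Y/\zeta}$ and $Z'=e^{Y'/\zeta}$. Then

$$
(Z,Z')\overset d=\sum_ae^{(r_a-c_0)/\zeta}(Z_a,Z_a').
$$

It follows that both

$$
U_1(x)=1-\mathbb E\exp\Big(-e^{-x/\zeta}\,\frac{Z+Z'}2\Big),\qquad U_2(x)=1-\mathbb E\exp\big(-e^{-x/\zeta}Z\big)
$$

are waves of speed $c_0$.

The function $U_2$ is nonincreasing, while $e^{x/\zeta}U_2(x)$ is nondecreasing. So as $x\to\infty$, the functions $y\mapsto e^{y/\zeta}U_2(x+y)/U_2(x)$ have locally uniform subsequential limits. Any such limit $H$ is positive and nondecreasing, with $H(0)=1$. As in A.2,

$$
H(y)\ge\mathbb E\big[ne^{(r-c_0)/\zeta}H(y+c_0-r)\big].
$$

The weight has total mass at least one, so the inequality remains true after normalizing it. Under the normalized law, the step $c_0-r$ has mean

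$$
c_0-\psi'(1/\zeta)\ge v-\psi'(\theta)=0,
$$

because $1/\zeta\le\theta$. The corresponding walk exceeds every level. Optional stopping gives $H(y)\ge H(y')$ for $y'>y$, so $H\equiv1$.

Therefore $U_1(x)\le2U_2(x+\zeta\log2)\sim U_2(x)$. Lemma 6 gives $U_1\le U_2$. At $x=0$ this reads

$$
\mathbb Ee^{-(Z+Z')/2}\ge\tfrac12\mathbb E\big(e^{-Z}+e^{-Z'}\big).
$$

Strict convexity forces $Z=Z'$ almost surely. Hence $V-V'\to0$ in probability. ∎

### A.9 Proof for Theorem 4

A stationary solution exists by the argument after (3). Put $\tilde\gamma=\gamma(1-\nu)$ and $\tilde\kappa=1-\tilde\gamma\sim1-\gamma+\nu$.

Let $(X,X')$ be two consecutive values of a state, centred by their mean $m$, and put $c=(1-\gamma)m$. With independent copies $(X_j,X_j')$, define

$$
(\omega,\omega')=\gamma\sum_{j=1}^k\nu_j(X_j,X_j').
$$

Up to an additive constant, $(X,X')$ solves (6) with discount $\tilde\gamma$ and $(\eta,\eta')=(\xi_1+\omega,\xi_0+\omega')$. The Bellman error has the form $\tilde\gamma(X-X')+\omega-\omega'-\xi_t$.

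**Admissibility.** Apply Jensen's inequality to each successor. As in A.2, this shows that all exponential moments of $X$ are finite and that $c\le C$. A fixed policy gives $c\ge\mathbb E(r+\xi_0)$. Since $\mathbb E\omega=0$, the tightness argument of A.2 gives $\mathbb E|X|\le C$.

Let $\Lambda(u)=\log\mathbb Ee^{uX}$. This function is convex and nonnegative, with $\Lambda(0)=0$. Fix a real $u$, on which constants may now depend. Since $\gamma\nu\le\tilde\kappa$, convexity gives $\log\mathbb Ee^{u\omega}\le\Lambda(\tilde\kappa u)$. Bounding the exponential of the maximum by a sum then gives

$$
\tilde\kappa\Lambda(u)\le C+\Lambda(\tilde\kappa u).
$$

For $K\ge0$ and real $y$, we have

$$
e^{\tilde\kappa y}\le1+\tilde\kappa e^{\tilde\kappa K}\big(|y|+e^{y-K}\big),
$$

as is seen by treating $y\le K$ and $y>K$ separately. Take $y=uX$ and $K=\Lambda(u)$. Then

$$
e^{\Lambda(\tilde\kappa u)}\le1+C\tilde\kappa\,e^{\tilde\kappa\Lambda(u)}\le1+C\tilde\kappa\,e^{\Lambda(\tilde\kappa u)}.
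$$

So $\Lambda(\tilde\kappa u)\to0$, and $\mathbb Ee^{u\omega}\to1$ for every real $u$. Thus $(\omega,\omega')$ is admissible for every $\theta_1$. Lemma 4 proves part 1.

**The crossover.** By Lemma 2, $T(x+1)\le e^{-\theta/2}T(x)$ on some interval $[L,\delta/\tilde\kappa]$. Together with part 2 of Lemma 5, this gives $T(x)\le Ce^{-\theta x/2}$ for $x\ge0$.

For the left tail and $x\ge1$, the recursion gives

$$
\mathbb P(X\le-x)\le\big(Cx^{-2}+\mathbb P(X\le-x/2)\big)^2 .
$$

Starting from Markov's bound $C/x$ and applying this twice yields $C/x^4$. Hence $\mathbb E|X|^3\le C$ and $\mathbb E|\omega|^3\le C\nu^3$.

Now let $\sigma^2/\tilde\kappa\to\lambda_0\in(0,\infty)$. By Hölder's inequality, for every fixed $K$,

$$
\mathbb E\big[(\omega-\omega')^2e^{K\bar\eta}\big]=O(\nu^2)=o(\sigma^2).
$$

Therefore $\sigma_\eta^2\sim\sigma^2$. The Cauchy–Schwarz inequality also gives $\mathbb E[(\xi_1-\xi_0)^2\bar\eta e^{\theta_2\bar\eta}]=o(\sigma^2)$. Since $|\Delta|\le2\bar\eta$, these two bounds prove (7) with $b=1$. Lemma 3 proves part 2. ∎
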